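# Continuous Soft Attention Transformers and BSS-Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive transformers with hard attention are known to be equivalent to BSS-machines. We show that softmax attention decides the same polynomial-time problems, exactly and on all real inputs, although the network is then continuous. With ReLU and multiplication gates, it decides all of $\mathbf{P}_{\mathbb R}$ in polynomially many iterations. With ordinary feedforward networks, it decides strictly more problems in polynomial time than hard attention. We also determine exactly which BSS-computable functions survive the removal of sign gates.

## 1 Introduction

Siegelmann and Sontag [1995] simulated Turing machines by storing stacks in the activations of a recurrent network. For transformers, Pérez et al. [2021] and Merrill and Sabharwal [2024] gave simulations based on variants of hard attention. Ehrmuth [2026] passed from finite alphabets to real inputs. There, recursive hard attention transformers with arithmetic circuits as activation functions are shown to be equivalent to the machines of Blum, Shub, and Smale [1989]. With feedforward networks, they are equivalent to linear BSS-machines with degree-2 branching. Both equivalences preserve polynomial time.

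Simulations by softmax attention have mostly concerned discrete inputs, where small errors can be rounded away. Yang et al. [2024] approximate hard attention by scaling the scores, and Jiang et al. [2025] prove Turing completeness with length-dependent scaling. Yin and Gao [2026] characterize $\mathbf P$ by softmax decoders with a continuous chain of thought. For real inputs, Dooley et al. [2026] use real geometry to limit what a single pass can compute.

**Motivation** Ehrmuth [2026] leaves soft attention open and names two obstacles: softmax never selects a single vector, and a continuous network cannot compute signs. That paper suggests that some simulation or approximation may be possible once sign gates are added. We confirm this, but our main point is that sign gates are unnecessary.

Without them, the only discontinuous operations are the model's tests for halting and for membership in the output. Neither result is passed back to the network. A BSS-machine, in contrast, branches adaptively on numbers that can be arbitrarily close to zero. For integer circuits, adaptive sign tests can be merged into one [Meiburg, 2026, Theorem 17], but there non-zero values are separated from zero. Real inputs offer no such gap, and building a fixed gap into the branching rule weakens the machines [Hannula et al., 2020].

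**Main Results** Let a BSS-machine run in time $t$ on $n$ real inputs. If it outputs bits, a fixed softmax transformer with ReLU and multiplication gates computes the same function in $O(nt^2)$ iterations. Even uniform attention suffices, which gives an exact characterization of $\mathbf P_{\mathbb R}$. For linear machines with degree-2 branching, the same bound holds with plain ReLU networks and dot-product softmax attention.

Real outputs are obtained in the same time up to a known common factor. They are obtained exactly in $2^{O(t)}$ iterations, and this is optimal. Without time bounds, a BSS-computable function is computed by a softmax transformer with ReLU and multiplication gates if and only if some BSS-machine computes it in locally bounded time.

The main tool is a way of removing all input-dependent branching from a BSS-machine. It rests on the fact that the test values at an input of length $n$ occupy only $O(n)$ widely separated scales.

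**Organization** Section 2 fixes the models and Section 3 gives upper bounds. Section 4 develops the simulation for circuit activation functions, and Section 5 carries it over to feedforward networks. Section 6 collects the resulting equivalences. All proofs are in the appendix.

## 2 Preliminaries

We work over $\mathbb R$ with exact arithmetic and arbitrary real constants. Inputs $X\in\mathbb R^*$ are non-empty, and $n=|X|$. We write $[P]\in\{0,1\}$ for the truth value of $P$. A partial function $\mathbb R^*\to\mathbb R^*$ is *Boolean-valued* if its values lie in $\{0,1\}^*$. The models below are those of Ehrmuth [2026], with softmax in place of hard attention.

### 2.1 Transformers

Let $\mathbf{FF}$ be the class of functions composed of affine maps and ReLU, and let $\mathbf{FCirc}$ be the class of polynomial maps. Further gates are listed in brackets, as in $\mathbf{FCirc}[\mathrm{ReLU}]$ and $\mathbf{FF}[\mathrm{sign}]$. The class $\mathbf{FF}$ contains $\min$, $\max$ and $|\cdot|$. For integers it also gives $[i=j]=\mathrm{ReLU}(1-|i-j|)$.

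**Definition 2.1.** A *soft attention transformer* $T$ over a function class $C$ acts on $X_1,\dots,X_{N-1}\in\mathbb R^d$ as follows. It appends $X_N=0$ and sets $Y_i=f^{\mathrm{in}}(X_i)+i\,e_p$, where $e_p$ is a fixed unit vector. Then it applies a fixed number of layers. In a layer, head $h$ has matrices $A_h,B_h$ and computes

$$a^h_{ij}=A_hY_i\cdot B_hY_j,\qquad Z^h_i=\frac{\sum_{j=1}^N \exp(a^h_{ij})\,Y_j}{\sum_{j=1}^N \exp(a^h_{ij})}.$$

The layer replaces $Y_i$ by $f^{\mathrm{act}}(Y_i,Z_i^1,\dots,Z_i^H)$. The embedding $f^{\mathrm{in}}$ and the activation function $f^{\mathrm{act}}$ of each layer belong to $C$. The output is the final sequence $Y_1,\dots,Y_N$. We say that $T$ has *uniform attention* if all scores are zero.

Over $\mathbf{FF}$ and $\mathbf{FCirc}[\mathrm{ReLU}]$, the map $T$ is continuous for every $N$.

### 2.2 BSS-Machines

**Definition 2.2.** A *BSS-machine* has a tape $(x_i)_{i\in\mathbb Z}$ of reals and a finite graph of states. Besides the input and output states, there are three types.

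- A *shift state* moves the tape by one cell.
- A *computation state* overwrites a fixed number of cells $x_1,x_2,\dots$ with fixed polynomials in $x_1,\dots,x_m$.
- A *branching state* evaluates a fixed polynomial to get a *test value* $\zeta=p(x_1,\dots,x_m)$. It follows its 1-edge if $\zeta\ge0$ and its 0-edge otherwise.

Initially, $x_1,\dots,x_n$ hold the input, $x_{1-n},\dots,x_0$ hold ones, and all other cells are zero. In the output state, the result is $(x_1,\dots,x_\nu)$ with $\nu=\min\{i\ge0\mid x_{-i}=0\}$. The machine is *linear with degree-2 branching* if its computation polynomials have degree at most 1 and its branching polynomials have degree at most 2.

**Definition 2.3.** A BSS-machine is *locally bounded* if every input on which it halts has a neighbourhood in $\mathbb R^n$ on which it halts within a fixed number of steps.

Every machine with a time bound $t(n)$ is locally bounded. Our time bounds are time-constructible and satisfy $t(n)\ge n$. The class $\mathbf P_{\mathbb R}$ consists of the subsets of $\mathbb R^*$ decided in polynomial time.

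### 2.3 Recursion

**Definition 2.4.** A transformer $T$ *computes* a partial function $\mathbb R^*\to\mathbb R^*$ using three coordinates $v$, $\mathit{trim}$ and $\mathit{hlt}$. Each input number is placed in coordinate $v$ of an otherwise zero vector. In $\mathbf R$-recursion, one *iteration* replaces the sequence $Y$ by $T(Y)$. In $\mathbf S$-recursion, it appends the last vector of $T(Y)$ to $Y$. The process halts as soon as the last vector has $\mathit{hlt}\neq0$. The result lists, in order, the $v$-coordinates of the vectors with $\mathit{trim}\ne0$.

All our statements hold for both kinds of recursion. For comparison, we record the known result on polynomial time.

**Theorem 2.5** (Ehrmuth [2026, Theorem 6.1 and Corollary 6.2])**.** *Leftmost hard attention transformers over $\mathbf{FCirc}$ with polynomially many iterations compute the same functions as polynomial-time BSS-machines. Over $\mathbf{FF}$, they compute the same functions as polynomial-time linear BSS-machines with degree-2 branching.*

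## 3 Simulating Soft Attention Transformers with BSS-Machines

Uniform attention only takes averages. A BSS-machine can follow it by storing numerators and denominators separately.

**Theorem 3.1.** *Let a uniform attention transformer over $\mathbf{FCirc}[\mathrm{ReLU}]$ compute a Boolean-valued function $f$. Then a BSS-machine computes $f$, spending $(n+\tau)^{O(1)}$ steps on inputs that need $\tau$ iterations.*

General softmax attention produces transcendental functions, so it cannot always be simulated. We can still ask which BSS-computable functions it reaches. If a continuous transformer halts on $X$, then it halts at least as early on all nearby inputs. Near $X$, its function is therefore definable in the real exponential field. The finiteness properties of that structure let us replace the countably many paths of a machine by finitely many cases, which gives the following theorem.

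**Theorem 3.2.** *Let $f$ be BSS-computable. If a soft attention transformer over $\mathbf{FCirc}[\mathrm{ReLU}]$ computes $f$, then so does a locally bounded BSS-machine.*

## 4 Simulating BSS-Machines with Continuous Circuit Transformers

We first describe a simple kind of program that transformers execute in real time. Then we show that such programs can simulate BSS-machines without branching on the input.

### 4.1 Describing a Computation by a Stack Program

**Definition 4.1.** A *stack program* over a gate set $G$ has finitely many labelled instructions, real registers and stacks of reals. Initially, the first stack holds the input with $x_n$ on top, the other stacks are empty, and the registers are zero. An instruction does one of the following.

- It applies a fixed circuit over $G$ to the registers.
- It pushes a register onto a stack, or pops a non-empty stack into a register.
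- It jumps according to whether a stack is empty, or according to a register that is guaranteed to hold 0 or 1.
- $\mathrm{emit}(u,h)$ appends register $u$ to the output if register $h$ is non-zero.
- $\mathrm{stop}(h)$ halts if register $h$ is non-zero.

Two stacks act as a tape. So these programs can sweep over arrays of reals and run multitape Turing machines with constant overhead. Let $G_\times$ consist of affine maps, ReLU and multiplication.

### 4.2 Transferring Values with Uniform Attention

Each iteration appends one vector that holds the registers and the stack pointers. Stacks are linked lists through the earlier vectors. Following a pointer $a$ means reading $y_a$ from a coordinate with values $y_1,\dots,y_N$. As in Ehrmuth and Strieker [2026], we obtain $N$ from the average position $(N+1)/2$ and then undo an average by multiplication. Indeed, $y_a$ is $N$ times the average of $[j=a]\,y_j$.

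**Lemma 4.2.** *Every stack program over $G_\times$ is simulated by a uniform attention transformer over $\mathbf{FCirc}[\mathrm{ReLU}]$. A run of $s$ instructions takes $s+1$ iterations.*

### 4.3 Removing the Branching States

Fix a machine $M$, an input $X$ and a number $t\ge n$. We give the output state a loop that does nothing. For $\theta\ge0$, the *$\theta$-run* performs $t$ steps of $M$ with a shifted branching rule. It takes the 1-edge if $\zeta>-\theta$, takes the 0-edge if $\zeta<-\theta$, and aborts if $\zeta=-\theta$.

We call a test value *critical* if $-2\theta<\zeta<0$. A threshold $\theta>0$ is *safe* if its run meets no critical value. In that case the $\theta$-run does not abort and agrees with the true run.

A $\theta$-run can be followed continuously if its configuration is stored only up to a positive factor. At each branching we multiply the configuration by a number that vanishes when $\zeta=-\theta$. Along the way we compute a number $\varepsilon(\theta)\ge0$. It is positive exactly if the run meets a critical value, and then it is at most the absolute value of one such value.

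The program cannot test whether $\varepsilon(\theta)=0$. Instead, it starts again with a threshold bounded by a very high power of $\varepsilon(\theta)$. Each unsafe threshold then exhibits a non-zero test value on a much smaller scale than the one before. The next lemma limits how often this can happen.

Say that an integer polynomial has *size at most $D$* if its degree is at most $D$ and the absolute values of its coefficients sum to at most $2^D$.

**Lemma 4.3.** *Let $m,D\ge1$, $r=m+2$ and $L>3(rD)^{m+1}$ be integers. Let $p_1,\dots,p_r\in\mathbb Z[y_1,\dots,y_m]$ have size at most $D$. Then no $\overline y\in\mathbb R^m$ satisfies*

$$0<|p_1(\overline y)|\le\tfrac12\quad\text{and}\quad 0<|p_{j+1}(\overline y)|\le|p_j(\overline y)|^L\quad\text{for }1\le j<r.$$

This is a quantitative form of the classical bound on the rank of a valuation by the transcendence degree. Its proof uses the pigeonhole argument of Siegel's lemma. Rapidly growing sequences play a related role in the witness theorem [Blum et al., 1998]. For us it is important that $L$ does not depend on $\overline y$.

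**Lemma 4.4.** *For every $M$, a stack program over $G_\times$ does the following in $O(nt^2)$ instructions. Given $X$ and $t\ge n$ in unary, it computes $\theta_1,\dots,\theta_r\ge0$ with $r=n+O(1)$, such that $\theta_1>0$ and the last positive $\theta_j$ is safe.*

### 4.4 Simulating the Output Map

The program does not know which threshold is the last positive one. It therefore goes through them backwards and offers the result of each $\theta_j$-run with guard $h=\theta_j$. Zero guards have no effect. The first non-zero guard belongs to a safe threshold, so the program halts with a positive multiple of the correct result.

Bits can be recovered from such a multiple by guarding the constants 0 and 1 separately. For exact real outputs, we enumerate all paths of $M$ and use the safe threshold only in the guards. This leads to our main theorem.

**Theorem 4.5.** *Let a BSS-machine compute $f$ in time $t=t(n)$. Then uniform attention transformers over $\mathbf{FCirc}[\mathrm{ReLU}]$ compute*

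1. *the function $f$ in $O(nt^2)$ iterations, if $f$ is Boolean-valued;*
2. *a function $X\mapsto(\lambda(X),\lambda(X)f(X))$ with $\lambda(X)>0$ in $O(nt^2)$ iterations;*
3. *the function $f$ in $2^{O(t)}$ iterations.*

### 4.5 Simulating Machines without a Time Bound

The halting set of a locally bounded machine is a countable union of open boxes, each with its own time bound. One real constant can store this list. We run the construction once for each box, with an additional guard that is positive exactly inside the box.

**Theorem 4.6.** *Every partial function computed by a locally bounded BSS-machine is computed by a uniform attention transformer over $\mathbf{FCirc}[\mathrm{ReLU}]$.*

## 5 Simulating BSS-Machines using Feedforward Networks

Apart from evaluating the machine's polynomials, Section 4 uses multiplication to undo averages and to rescale values. With non-zero attention scores, softmax can take over both tasks.

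### 5.1 Reading a Position using Geometric Weights

Yin and Gao [2026] use geometrically decreasing attention weights to load a binary input. We centre such weights at the desired position and double them at both ends of the sequence. The normalizing sum is then independent of $N$, and two heads cancel all unwanted values exactly.

**Lemma 5.1.** *Let $N\ge2$ and $1\le a\le N$. Put*

$$\delta_j=[j=a],\qquad \rho_j=-|j-a|+\big|\,[j=1]+[j=N]-\delta_j\,\big|.$$

*Let $O_1$ and $O_2$ be the softmax averages of $y_1,\dots,y_N$ with scores $\rho_j\ln2$ and $(\rho_j+\delta_j)\ln2$. Then $3O_2-2O_1=y_a$.*

### 5.2 Rescaling Values using Dot-Product Attention

Rescaling does not need an exact product. It is enough to multiply by a factor that has the right sign and is not too large. Two heads with opposite quadratic scores provide such a factor.

Let $G_{\tanh}$ consist of affine maps, ReLU and the gates $(u,\overline v)\mapsto u\tanh(q(\overline v))$ for polynomials $q$ of degree at most 2.

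**Lemma 5.2.** *Every stack program over $G_{\tanh}$ is simulated by a soft attention transformer over $\mathbf{FF}$. A run of $s$ instructions takes $s+1$ iterations.*

**Theorem 5.3.** *For linear BSS-machines with degree-2 branching, Theorems 4.5 and 4.6 hold with soft attention transformers over $\mathbf{FF}$.*

## 6 Conclusion

Theorems 3.2 and 4.6 combine to the following characterization. Table 1 lists it together with our other results.

**Corollary 6.1.** *For a BSS-computable partial function $f$, the following are equivalent.*

1. *A locally bounded BSS-machine computes $f$.*
2. *A uniform attention transformer over $\mathbf{FCirc}[\mathrm{ReLU}]$ computes $f$.*
3. *A soft attention transformer over $\mathbf{FCirc}[\mathrm{ReLU}]$ computes $f$.*

Local boundedness is a real restriction. A linear machine decides $\{1/k\mid k\ge1\}$ by repeated addition. No locally bounded machine does, because this set is not semialgebraic near 0.

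Table 1: Summary of results. "Linear" includes degree-2 branching. The starred equality holds among BSS-computable functions.

| Machine | Outputs | | Attention | Activation | Iterations |
|---|---|---|---|---|---|
| polynomial time | bits | $=$ | uniform | $\mathbf{FCirc}[\mathrm{ReLU}]$ | polynomial |
| linear, polynomial time | bits | $\subsetneq$ | soft | $\mathbf{FF}$ | polynomial |
| time $t$ | reals | $\subseteq$ | uniform | $\mathbf{FCirc}[\mathrm{ReLU}]$ | $2^{O(t)}$ |
| locally bounded | reals | $=^*$ | soft | $\mathbf{FCirc}[\mathrm{ReLU}]$ | any |
| linear, locally bounded | reals | $\subseteq$ | soft | $\mathbf{FF}$ | any |
| any | reals | $\subseteq$ | uniform | $\mathbf{FCirc}[\mathrm{sign}]$ | $O(n+t)$ |
| linear | reals | $\subseteq$ | soft | $\mathbf{FF}[\mathrm{sign}]$ | $O(n+t)$ |

**Time Complexity** For decision problems in polynomial time, continuity costs nothing.

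**Theorem 6.2.** *Consider transformers with polynomially many iterations.*

1. *Uniform attention transformers over $\mathbf{FCirc}[\mathrm{ReLU}]$ decide exactly the sets in $\mathbf P_{\mathbb R}$.*
2. *The sets decided by leftmost hard attention transformers over $\mathbf{FF}$ form a proper subclass of those decided by soft attention transformers over $\mathbf{FF}$.*

For exact real outputs, the exponential bound of Theorem 4.5 is necessary. A linear machine computes the following function in $O(n)$ steps by Horner's rule.

**Proposition 6.3.** *A continuous transformer that computes $f(X)=\sum_{i=1}^n2^{n-i}[x_i\ge0]$ needs at least $2^{n/2}-n$ iterations on some input of length $n$.*

**Sign and ReLU Gates** Adding sign gates, as suggested by Ehrmuth [2026], removes both the slowdown and the need for local boundedness. In the other direction, the ReLU gates in our circuits cannot be dropped.

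**Proposition 6.4.**

1. *Every BSS-machine is simulated by a uniform attention transformer over $\mathbf{FCirc}[\mathrm{sign}]$, using $O(n+t)$ iterations for a run of $t$ steps. For linear machines with degree-2 branching, the same holds with soft attention over $\mathbf{FF}[\mathrm{sign}]$.*
2. *No soft attention transformer over $\mathbf{FCirc}$ computes $x\mapsto[x\ge0]$.*

**Further Research** Our scales and thresholds can be extremely small, so the results concern exact arithmetic and say nothing about numerical stability. We also use unmasked attention throughout. It remains open whether the simulations survive causal masking, and whether the bound $O(nt^2)$ can be made nearly linear in $t$.

## A Proofs of Section 3

*Proof of Theorem 3.1.* Store every number as a numerator and a positive denominator. Addition, multiplication, division by $N$, ReLU and zero tests then need only ring operations and branching. One iteration uses polynomially many of them in $N\le n+\tau$. Each output is 0 or 1, and a zero test on its numerator tells which. □

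Let $A$ be a subring of $\mathbb R$. A set is *$A$-definable* if it is first-order definable in the ordered field $\mathbb R$ with parameters from $A$. It is *exp-definable* if it is definable in $(\mathbb R,+,\times,<,\exp)$ with real parameters. We put $\dim\emptyset=-1$ and use three facts.

**(F1)** An $A$-definable set is a Boolean combination of polynomial inequalities with coefficients in $A$. It has finitely many connected components, each of them $A$-definable. A non-empty semialgebraic set $Q$ satisfies $\dim(\mathrm{cl}(Q)\setminus Q)<\dim Q$, and its Zariski closure has dimension $\dim Q$ [Bochnak et al., 1998, Chapters 2 and 5].

The Zariski closure of an $A$-definable set $Q$ is again $A$-definable. Indeed, for some $k$ it is the common zero set of all polynomials of degree at most $k$ that vanish on $Q$, and this is a first-order description.

**(F2)** The domain of an exp-definable map is a finite union of connected real-analytic submanifolds, on each of which the map is analytic [Wilkie, 1996; van den Dries and Miller, 1994].

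**(F3)** If countably many zero sets of analytic maps cover a non-empty connected analytic manifold, then one of them contains it. This follows from Baire's theorem and the identity theorem.

**Lemma A.1.** *Let $S\subseteq\mathbb R^n$ be exp-definable. If $S$ and its complement are countable unions of $A$-definable sets, then $S$ is $A$-definable.*

*Proof.* Let $\mathcal P$ be a countable cover of $\mathbb R^n$ by $A$-definable sets, each contained in $S$ or disjoint from it. We show that $S\cap V$ is $A$-definable for every $A$-definable real algebraic set $V$, by induction on $\dim V$. The case $V=\emptyset$ is trivial.

Let $E$ be the boundary of $S\cap V$ relative to $V$. For $P\in\mathcal P$, let $U_P$ be the Zariski closure of $\mathrm{cl}(V\setminus P)\setminus(V\setminus P)$. By (F1), this is an $A$-definable algebraic subset of $V$ of smaller dimension. A point of $E\cap P$ is a limit of points of $V$ on the other side of $S$, so it lies in $U_P$. Thus the sets $U_P$ cover $E$.

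Since $E$ is exp-definable, (F2) and (F3) show that a finite union $U$ of these sets covers $E$. Membership in $S$ is locally constant on $V\setminus U$. Hence $S\cap V$ consists of $S\cap U$ and some connected components of $V\setminus U$. The induction hypothesis and (F1) finish the step. Taking $V=\mathbb R^n$ proves the lemma. □

*Proof of Theorem 3.2.* Let the transformer $T$ and the machine $M$ compute $f$, and let $A$ be the ring generated by the constants of $M$. We may assume that the domain of $f$ is non-empty.

Call an open box with dyadic endpoints *good* if $T$ halts on all of it within a fixed number of iterations. If we iterate $T$ without halting, the last $\mathit{hlt}$-coordinate after $s$ iterations is continuous in the input. So the union of the good boxes is the domain of $f$.

Fix a good box $B$. On $B$, the function $f$ has bounded output length and is exp-definable. Splitting by the path of $M$ and the output length partitions $B$ into countably many $A$-definable sets $P$. On each of them, $f$ equals a polynomial map $g_P$ with coefficients in $A$.

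Apply (F2) to $f$, separately for each output length. By (F3), on each resulting manifold $f$ equals a single $g_P$. So there are finitely many of these maps $g$ such that the sets

$$S_g=\{X\in B\mid f(X)=g(X)\}$$

cover $B$. Each $S_g$ is exp-definable. The sets $P\cap S_g$, $P\setminus S_g$ and $\mathbb R^n\setminus B$ are $A$-definable, so Lemma A.1 shows that $S_g$ is $A$-definable.

By (F1), $f|_B$ therefore has a finite description. It consists of the maps $g$ and quantifier-free formulas for the sets $S_g$, with all coefficients written as integer polynomials in the constants of $M$.

List all good boxes of all dimensions with their descriptions, and store the list in the digits of one real constant. A new machine reads the list until it finds a box containing its input, and then evaluates that description. It computes $f$. On the $k$-th box it processes at most $k$ entries, so it is locally bounded. □

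## B Proofs of Section 4

We state the arguments so that they also apply in Section 5. A *column* is one coordinate, viewed across the positions $1,\dots,N$. Put $\ell_i=[i=N]$. A column holds $u$ *globally* if all its entries equal $u$, and *locally* if its $i$-th entry is $\ell_iu$. We always have $N\ge2$.

**Lemma B.1.** *Let circuits over $G$ include affine maps, ReLU and the product of a real with a bit. Consider transformers over a class $C\supseteq\mathbf{FF}$, with either soft or uniform attention. Suppose that each of the following can be done in a fixed number of layers.*

- *(a) From a column $y$ and a global integer $a\in\{1,\dots,N\}$, compute $y_a$ globally and $y_a-y_N$ locally.*
- *(b) From local arguments, compute any given gate of $G$ locally.*

*Then these transformers simulate every stack program over $G$, using $s+1$ iterations for $s$ instructions.*

*Proof.* Each vector consists of a *record* and of work coordinates. The work coordinates include $p$ and are zero between iterations. A record contains $v$, $\mathit{trim}$, $\mathit{hlt}$, an offset $o$, the registers, one pointer per stack, and a one-hot encoding of the next instruction. The input embedding is the identity.

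Pointer 0 denotes the empty stack. Pointer $a\ge1$ denotes the stack whose top is $(X_a)_v$ and whose remainder has pointer $a-1-(X_a)_o$. Input vectors have $o=0$, so pointer $n$ denotes the input stack.

In one iteration, a head with zero scores first yields $(N+1)/2$. This gives $N$ globally, and hence the column $\ell$. Applying (a) to the position column with $a=1$ gives $1-N$ locally, and hence $N$ locally.

Since $X_N=0$, (a) gives any record locally. We read record $N-1$ in this way. For each of its pointers $a$, we make $a$ global by applying (a) at position $N$, and then read record $\max(a,1)$ locally.

For each instruction, the next record is a fixed circuit over $G$ in these values.

- A register update applies its circuit.
- Pushing $u$ onto a stack with pointer $a$ sets $v=u$, $o=N-1-a$ and the pointer to $N$.
- Popping copies $(X_a)_v$ to a register and sets the pointer to $a-1-(X_a)_o$.
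- A jump selects the next instruction by a register bit or by the bit $\mathrm{ReLU}(1-a)$.
- $\mathrm{emit}(u,h)$ sets $v=u$ and $\mathit{trim}=h$, and $\mathrm{stop}(h)$ sets $\mathit{hlt}=h$.

In each case the next instruction is recorded, the other registers and pointers are copied, and the remaining fields are zero. We multiply each candidate record by the bit of its instruction and add the results.

In the first iteration, all instruction bits are zero. We treat this as one more instruction, whose bit is one minus the sum of the others. It selects the initial instruction and sets the first pointer to $N-1$.

By (b), the new record can be computed locally. The last layer adds it to the original record columns and clears the work coordinates. So the transformer leaves all earlier vectors unchanged and appends the new record. The two kinds of recursion therefore coincide, and halting and trimming implement stop and emit. □

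*Proof of Lemma 4.2.* For (a), uniform attention gives $y_a=N\cdot\frac1N\sum_j[j=a]\,y_j$ globally. Multiplying the global value $y_a-y_N$ by $\ell_i$ makes it local. For (b), linear maps, ReLU and multiplication send zero to zero, so they preserve locality. A constant $c$ is represented by $c\ell_i$. □

*Proof of Lemma 4.3.* Put $\Delta=rLD$. For $\alpha\in\{0,\dots,L-1\}^r$, let $p^\alpha=\prod_jp_j^{\alpha_j}$. Consider the sum of the $p^\alpha$ over any subset of these exponents. Its degree is less than $\Delta$, and its coefficients have absolute value at most $L^r2^\Delta\le2^{2\Delta}$.

There are at most $\Delta^m$ monomials, and at most $2^{3\Delta}$ choices for each coefficient. So there are at most $2^{3\Delta^{m+1}}$ different sums. There are $2^{L^r}$ subsets, and $L^r>3\Delta^{m+1}$ by the choice of $L$. Two subsets therefore have the same sum. This gives an identity

$$\sum_\alpha c_\alpha p^\alpha=0\qquad\text{with }c_\alpha\in\{-1,0,1\}\text{ not all zero.}$$

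Suppose that $\overline y$ satisfies the inequalities, and put $u_j=|p_j(\overline y)|>0$. From $u_{j+1}\le u_j\cdot u_j^{L-1}$ we get by induction

$$u_j\le\tfrac12\prod_{i<j}u_i^{L-1}.$$

Order the exponents by the integer $\sum_j\alpha_jL^{j-1}$. Passing to the next exponent multiplies $|p^\alpha(\overline y)|$ by $u_j/\prod_{i<j}u_i^{L-1}\le\frac12$ for some $j$. At $\overline y$, the first non-zero term of the identity thus exceeds all later terms together in absolute value. This is a contradiction. □

**Definition B.2.** A gate set $G$ containing affine maps and ReLU *suits* a machine $M$ if there are integers $k,k'\ge1$ and a function $\varphi$ with the following properties.

1. For all $a$, we have $\mathrm{sign}\,\varphi(a)=\mathrm{sign}\,a$ and $|\varphi(a)|\le\min(|a|,1)$.
2. The computation polynomials of $M$ have degree at most $k$, and its branching polynomials have degree at most $k'$.
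3. Circuits over $G$ compute every polynomial of degree at most $k$, and $u\,\varphi(q(\overline v))$ for every polynomial $q$ of degree at most $k'$.

The set $G_\times$ suits every machine, with $\varphi(a)=\max(-1,\min(a,1))$. The programs in the rest of this appendix work over any $G$ that suits $M$.

Let $\hat m\ge1$ bound the number of cells that a state of $M$ reads or writes, and put $W=n+t+\hat m$. Along any path of $t$ steps, all non-zero cells have an index of absolute value less than $W$. A configuration of a $\theta$-run with state $z$ and tape $x$ is *represented with scale* $\lambda\in(0,1]$ by

$$(\lambda,\eta,s,w)=\lambda\cdot\big(1,\ \theta,\ e_z,\ (x_{-W},\dots,x_W)\big),$$

where $e_z$ is the one-hot vector of $z$. An aborted run is represented by zero.

**Lemma B.3.** *Given $X$, $t$ and $\theta\ge0$, a stack program over $G$ computes in $O(t^2)$ instructions a representation of the end of the $\theta$-run and a number $\varepsilon(\theta)\ge0$. This number is positive if and only if the run meets a critical value. In that case, $\varepsilon(\theta)\le|\zeta|<2\theta$ for some test value $\zeta$ of the run.*

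*Proof.* We start with scale 1 and describe one step.

For a branching state $z$ with polynomial $p_z$, define

$$P_z=\lambda^{k'}p_z(w/\lambda),\qquad H=\lambda^{k'-1}\eta.$$

Both are polynomials of degree at most $k'$ in $(\lambda,\eta,w)$, so no division is needed. If $z$ is the current state and $\zeta$ is its test value, then $P_z=\lambda^{k'}\zeta$ and $H=\lambda^{k'}\theta$. Give each edge $e$ leaving a state $z$ the weight

$$a_e=\begin{cases}s_z&\text{if $z$ does not branch,}\\ \min\big(s_z,\mathrm{ReLU}(\varphi(P_z+H))\big)&\text{if $e$ is a 1-edge,}\\ \min\big(s_z,\mathrm{ReLU}(-\varphi(P_z+H))\big)&\text{if $e$ is a 0-edge.}\end{cases}$$

Then $a_e>0$ if the $\theta$-run takes $e$ in this step, and $a_e=0$ otherwise. In particular, all weights vanish if the run aborts now or has aborted earlier.

For an edge $e$ from $z$ to $z'$, let $x'$ be the window obtained by applying the action of $z$ to $w/\lambda$, with zeros shifted in from outside. The tuple

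$$C_e=\lambda^k\cdot(1,\ \eta/\lambda,\ e_{z'},\ x')$$

consists of polynomials of degree at most $k$ in $(\lambda,\eta,w)$. We take $\sum_e\varphi(a_e)\,C_e$ as the next representation. If the run takes $e$, this represents the next configuration with scale $\varphi(a_e)\lambda^k\in(0,1]$. If the run has aborted, it is zero.

In each step and for each branching state $z$, we also compute

$$b_z=\min\big(s_z,\ \mathrm{ReLU}(-\varphi(P_z)),\ \mathrm{ReLU}(\varphi(P_z+2H))\big).$$

This is positive exactly if $z$ is the current state and its test value $\zeta$ is critical. Then $b_z\le|P_z|\le|\zeta|<2\theta$. Let $\varepsilon(\theta)$ be the maximum of 0 and all these numbers.

The numbers $a_e$ and $b_z$ depend on a constant number of entries. Each new cell depends on three adjacent old cells and on a constant number of precomputed values. So one step takes $O(W)=O(t)$ instructions. □

*Proof of Lemma 4.4.* Let $\overline\gamma\in\mathbb R^c$ list the coefficients of $M$, and treat them as additional variables. Choose an integer $\kappa\ge1$ such that each polynomial of $M$ then has size at most $\kappa$. Substituting polynomials of size at most $D\ge1$ into one of them gives size at most $2\kappa D$.

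Hence every test value of every $\theta$-run has the form $p(X,\overline\gamma)$, where $p$ is an integer polynomial of size at most $D=(2\kappa)^t$. Note that $\theta$ only selects the path and does not occur in $p$.

Put $m=n+c$ and $r=m+2$. Since $1\le n\le t$, a fixed multiple $K$ of $nt$ makes $L=2^K$ larger than $3(rD)^{m+1}$. Let $\psi(u)=u\,\varphi(u)$. Then $\psi(0)=0$, and $0<\psi(u)\le u^2$ for $u>0$. The program computes

$$\theta_1=\tfrac14,\qquad\theta_{j+1}=\tfrac12\,\psi^K(\varepsilon(\theta_j)),$$

where $\psi^K$ is the $K$-fold iterate. This takes $O(r(t^2+K))=O(nt^2)$ instructions. We have $2\theta_{j+1}\le\varepsilon(\theta_j)^L$, and $\theta_{j+1}>0$ if and only if $\varepsilon(\theta_j)>0$. Since $\varepsilon(0)=0$, the positive thresholds form an initial segment.

Suppose that $\theta_{r+1}>0$. By Lemma B.3, there are test values $\zeta_1,\dots,\zeta_r$ with $0<\varepsilon(\theta_j)\le|\zeta_j|<2\theta_j$. Then $|\zeta_1|<\frac12$ and

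$$|\zeta_{j+1}|<2\theta_{j+1}\le\varepsilon(\theta_j)^L\le|\zeta_j|^L.$$

This contradicts Lemma 4.3 at the point $(X,\overline\gamma)$. So $\theta_{r+1}=0$. The last positive threshold $\theta_j$ therefore has $j\le r$ and $\varepsilon(\theta_j)=0$, which means that it is safe. □

*Proof of Theorem 4.5.* By Lemma 4.2, it suffices to give stack programs.

For $h\ge0$ and a window $w$, define a subroutine $\mathrm{Return}(h,w)$. For $\nu=W,W-1,\dots,0$, it computes

$$h_\nu=\min\big(\{h\}\cup\{|w_{-i}|\mid0\le i<\nu\}\big)$$

and executes $\mathrm{emit}(w_1,h_\nu),\dots,\mathrm{emit}(w_\nu,h_\nu),\mathrm{stop}(h_\nu)$. It takes $O(t^2)$ instructions and has no effect if $h=0$.

Suppose that $h>0$ and that $w$ is $\lambda>0$ times the final tape of $M$. Then $h_\nu>0$ exactly if $\nu$ is at most the output length. So the subroutine halts with output $\lambda f(X)$.

*Part 2.* Compute the thresholds of Lemma 4.4. For $j=r,\dots,1$, compute the representation $(\lambda,\eta,s,w)$ of the end of the $\theta_j$-run and call $\mathrm{Return}(\theta_j,w)$. Insert $\mathrm{emit}(\lambda,h_\nu)$ before the other emissions for each $\nu$. The first call with a non-zero guard uses the last positive threshold, which is safe. So the output is $(\lambda,\lambda f(X))$, after $O(nt^2)$ instructions.

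*Part 1.* Use the same program without emitting $\lambda$, and replace $\mathrm{emit}(w_i,h_\nu)$ by

$$\mathrm{emit}\big(1,\min(h_\nu,|w_i|)\big),\quad\mathrm{emit}\big(0,\min(h_\nu,|\lambda-w_i|)\big).$$

When $h_\nu$ is positive for the first time, each emitted cell has $w_i\in\{0,\lambda\}$. Exactly the correct bit is then emitted.

*Part 3.* For $j=r,\dots,1$, go through all $\pi\in\{0,1\}^t$. Run $M$ for $t$ steps on an unscaled window, taking edge $\pi_i$ if step $i$ branches. Start with $h=\theta_j$. At each branching with test value $\zeta$, replace $h$ by

$$\min\big(h,\mathrm{ReLU}(\pm\varphi(\zeta+\theta_j))\big),$$

with $+$ for a 1-edge and $-$ for a 0-edge. Then call $\mathrm{Return}(h,w)$ on the final window $w$.

We have $h>0$ exactly if $\theta_j>0$ and $\pi$ follows the $\theta_j$-run without an abort. This first happens for the last positive threshold, whose run is the true run. The program outputs $f(X)$ after $O(2^tnt^2)=2^{O(t)}$ instructions. □

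*Proof of Theorem 4.6.* We may assume that the halting set of $M$ is non-empty. List all pairs $(B,t)$ such that $B$ is an open box with dyadic endpoints, $t\ge\dim B$, and $M$ halts on all of $B$ within $t$ steps. The union of these boxes is the halting set.

Write the list as bits $b_1,b_2,\dots$. Following Siegelmann and Sontag [1995], store it as $\xi=\sum_i(2b_i+1)4^{-i}$. Then $b_1=\min(1,\mathrm{ReLU}(4\xi-2))$, and $4\xi-2b_1-1$ encodes the remaining bits. So a stack program can read the list and build the endpoints by affine operations.

For each entry with $B=\prod_{i=1}^n(c_i,d_i)$ of dimension $n$, compute

$$\beta=\mathrm{ReLU}\big(\min_i\min(x_i-c_i,\,d_i-x_i)\big).$$

Then run the program of Part 3 with this $t$, starting $h$ at $\min(\theta_j,\beta)$. If $X\notin B$, all guards vanish, and the program reaches the next entry after finitely many instructions. If $X\in B$, it halts with the output of $M$. Lemma 4.2 turns the program into a transformer. □

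## C Proofs of Section 5

*Proof of Lemma 5.1.* The unnormalized weights of the first head are $2^{\rho_j}$. If $a>1$, the weights to the left of $a$ sum to

$$\sum_{k=1}^{a-1}2^{-k}+2^{-(a-1)}=1.$$

If $a<N$, the weights to the right of $a$ also sum to 1. So the positions other than $a$ have total weight $c=[a>1]+[a<N]$. Position $a$ has weight 2 if it is interior and weight 1 otherwise, which again equals $c$.

The second head doubles the weight at $a$ and keeps the others. Let $\mu$ be the weighted average of the $y_j$ with $j\ne a$. Then $O_1=(y_a+\mu)/2$ and $O_2=(2y_a+\mu)/3$, so $3O_2-2O_1=y_a$. □

*Proof of Lemma 5.2.* We check the hypotheses of Lemma B.1. For a bit $b$, we have $ub=u\tanh(b)/\tanh(1)$. Every bilinear form in $Y_i$ and $Y_j$ is an admissible score, and an activation function can provide a column of ones.

*(a)* From $j$ and the global values $a$ and $N$, a feedforward network computes $\rho_j$ and $\delta_j$. Lemma 5.1 then gives $y_a$ globally.

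Now multiply both scores by the query coordinate $\ell_i$. At position $N$, the value $3O_2-2O_1$ is still $y_a$. At every other position, it is the plain average of $y$. Subtracting the same expression for the address $N$ gives $y_a-y_N$ locally.

*(b)* Affine maps and ReLU are treated as in Lemma 4.2. Let $u$ and $\overline v$ be local, and write $q(\overline v)=\sum_{g,h\ge0}c_{gh}v_gv_h$ with $v_0=1$ held locally. Applied to positions $i$ and $j$, the bilinear form with coefficients $c_{gh}$ has the value $\ell_i\ell_j\,q(\overline v)$.

Take $\rho$ for the address $a=N$, and use two heads with scores

$$\rho_j\ln2\pm2\ell_i\ell_j\,q(\overline v).$$

The positions $j<N$ have total unnormalized weight 1, and position $N$ has weight $\exp(\pm2\ell_iq(\overline v))$. Put $\sigma(x)=e^x/(1+e^x)$. On the column holding $u$, the two heads return $u\,\sigma(\pm2\ell_iq(\overline v))$. Their difference is

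$$u\tanh(\ell_iq(\overline v))=\ell_i\,u\tanh(q(\overline v)).\qquad\square$$

*Proof of Theorem 5.3.* The set $G_{\tanh}$ suits every linear machine with degree-2 branching, with $k=1$, $k'=2$ and $\varphi=\tanh$. So the programs from the proofs of Theorems 4.5 and 4.6 can be taken over $G_{\tanh}$. Lemma 5.2 turns them into transformers. □

## D Proofs of Section 6

*Proof of Theorem 6.2.* Part 1 follows from Theorems 3.1 and 4.5. The inclusion in Part 2 follows from Theorems 2.5 and 5.3.

For strictness, let $S=\{(x,y)\mid y\ge\tanh x\}$. A stack program over $G_{\tanh}$ first rejects inputs whose length is not 2. It then computes $h=\mathrm{ReLU}(\tanh x-y)$ and executes

$$\mathrm{emit}(0,h),\quad\mathrm{stop}(h),\quad\mathrm{emit}(1,1),\quad\mathrm{stop}(1).$$

By Lemma 5.2, a soft attention transformer over $\mathbf{FF}$ decides $S$ in a constant number of iterations.

If a BSS-machine decided $S$, then splitting by its paths and applying Lemma A.1 would make $S$ semialgebraic. This is impossible because $\tanh$ is not an algebraic function. By Theorem 2.5, $S$ lies outside the hard attention class. □

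*Proof of Proposition 6.3.* Suppose that the transformer halts within $\tau$ iterations on all of $\mathbb R^n$. Iterate it $\tau$ times without halting. The $v$-coordinates at all stages and positions form at most $(\tau+1)(n+\tau)\le(n+\tau)^2$ continuous functions of the input. At every input, one of them equals $f$.

Fix $\overline s\in\{-1,1\}^n$. One of these functions takes the value $f(\overline s)$ at $\overline s/k$ for infinitely many positive integers $k$, and therefore also at 0. The $2^n$ values $f(\overline s)$ are distinct, so $(n+\tau)^2\ge2^n$. □

*Proof of Proposition 6.4.* *Part 1.* We have $\mathrm{ReLU}\in\mathbf{FCirc}[\mathrm{sign}]$, and sign preserves locality because $\mathrm{sign}(0)=0$. So Lemmas 4.2 and 5.2 remain true when sign is added to both the gates and the activation functions.

A program can now jump on the bit $[\zeta\ge0]=1-\mathrm{ReLU}(-\mathrm{sign}\,\varphi(\zeta))$. It keeps the two halves of the tape on two stacks, reading zero from an empty stack. Loading the input takes $O(n)$ instructions, and each step of the machine takes $O(1)$. At the end, the program pops both stacks together and emits cells from the right one until the left one yields zero. This takes $O(n+t)$ instructions.

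*Part 2.* Suppose that such a transformer exists. If we iterate it without halting, all coordinates are analytic functions of $x\in\mathbb R$. Let $s$ be the first iteration in which the last $\mathit{hlt}$-coordinate is not identically zero. Outside a discrete set, the transformer halts in iteration $s$, and the set of positions with $\mathit{trim}\ne0$ is fixed. So one analytic function agrees with $[x\ge0]$ outside a discrete set, which is impossible. □
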